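\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\smallmat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\title{\bf Design of Marx generators with prescribed harmonics is strongly NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the selection of the parasitic capacitors of an $n$-stage Marx generator so that it resonates at prescribed even harmonics. Galeani, Henrion, Jacquemard and Zaccarian cast this task as a diagonal eigenvalue assignment for a tridiagonal matrix depending only on $n$, and solved small cases symbolically and numerically. We show that deciding whether a design exists is NP-hard, although the harmonics are the only input. Hardness persists for harmonics bounded by a polynomial in $n$, and when an exact design need only be told apart from the absence of an approximate one. Under the exponential time hypothesis, no algorithm runs in time $2^{o(n)}$. We also give an unconditional bound for the hierarchy of LMI relaxations of the design equations, taken without additional inequalities. For every $n\ge3$, an explicit linear objective and suitable widely spread harmonics, the hierarchy first becomes exact at order $n(n-1)/2$, which matches the known upper bound.
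\end{abstract}

\section{Introduction}

A Marx generator produces a high voltage pulse by charging several capacitors in parallel and discharging them in series. In a compact generator, the parasitic capacitances to ground normally retain part of the energy. Buchenauer \cite{Buc10} showed that this loss can be removed by tuning them to a resonance condition. Galeani, Henrion, Jacquemard and Zaccarian \cite{GHJZ} turned the tuning into a structured eigenvalue assignment: one chooses $n$ even harmonics and looks for a diagonal matrix $F$ giving the corresponding spectrum to $BF$, where the tridiagonal matrix $B$ is fixed by the number $n$ of stages.

Two solution methods are proposed in \cite{GHJZ}. The first uses Gr\"obner bases and leads to a univariate polynomial of degree $n!$. The second uses Lasserre's hierarchy of linear matrix inequality (LMI) relaxations \cite{Las01}, see also \cite{Hen13}. They were run up to $n=6$ and $n=8$, respectively. The existence of a real solution is an assumption in \cite{GHJZ}, and no efficient test for it is given. No useful a priori bound on the relaxation order is given either, but the lowest order $\lceil n/2\rceil$ is reported to suffice in all the examples \cite[Remark~4]{GHJZ}. Since $B$ is essentially the second difference matrix, one may hope for a simple solvability criterion and for much faster algorithms. This paper gives limits on both.

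Several related problems are known to be NP-hard. They include stabilization by decentralized or bounded static output feedback \cite{BT97} and pole placement by static output feedback \cite{Fu04}. In those results the plant is part of the input, and it carries the combinatorial instance. Here there is only one plant of each size, so the instance has to be carried by the poles. The closest result of this kind that we know is the NP-hardness of the real nonnegative inverse eigenvalue problem \cite{BC17}, where all $n^2$ entries of the matrix are unknown. It gives no information about diagonal scalings of a fixed matrix. For such scalings, the complex problem was settled by Friedland \cite{Fri77}, while sufficient conditions for real solvability, which require well separated eigenvalues, go back to Hadeler \cite{Had69}.

As for the LMI hierarchy, the degree bound of Hua and Qu \cite{HQ}, extended in \cite{BKM}, shows that order $n(n-1)/2$ suffices for the design equations when their solutions are simple. The bounds of this type are known to be attained by certain $0/1$ programs \cite{KLM17}. That says nothing about the Marx equations, which have only $n$ free coefficients and for which the observed order is linear in $n$.

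We make two contributions. A) We prove that existence of a design with prescribed harmonics is strongly NP-hard, and that it cannot be decided in time $2^{o(n)}$ under the exponential time hypothesis. The result is stated in Section~\ref{sec:design}, its consequences are drawn in Section~\ref{sec:symbolic}, and it is proved in Section~\ref{sec:proofs}. B) We construct in Section~\ref{sec:numerical} harmonics for which minimizing a linear function of two capacitors, subject to the design equations alone, requires the full order $n(n-1)/2$. Section~\ref{sec:conclusions} discusses the cases that these results leave open.

{\bf Notation}: $\sigma(A)$ is the spectrum of $A$, and $A_P$ is its principal submatrix on the index set $P$. Vectors carry the maximum norm and symmetric matrices the spectral norm. The exponential time hypothesis (ETH) is used through its consequence \cite{IPZ01} that 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$. Sections~\ref{sec:numerical} and~\ref{sec:proofs} are independent, and their auxiliary symbols are local.

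\section{Marx generator design}
\label{sec:design}

\subsection{Circuit description and problem statement}

The circuit of \cite{Buc10,GHJZ} is a ladder with $n$ stages. Stage $i$ has a storage capacitor $c$ in series with an inductor $\ell$, and a parasitic capacitor $c_i$ to ground. The load is a capacitor $c/n$ in series with an inductor $n\ell$. Put $f_i=c/c_i$, $F=\diag(f)$, $\beta=1+1/n$ and
\[
B=\smallmat{2&-1&&\\ -1&\ddots&\ddots&\\ &\ddots&2&-1\\ &&-1&\beta}\in\RR^{n\times n}.
\]
Direct multiplication shows that $G=B^{-1}$ has entries
\begin{equation}\label{eq:G}
G_{ij}=\frac{\min(i,j)\,(2n-\max(i,j))}{2n},
\end{equation}
and we have $n^{-2}I\preceq B\preceq4I$.

For $f>0$, let $\lambda_1(f)\le\dots\le\lambda_n(f)$ be the eigenvalues of $M(f)=F^{1/2}BF^{1/2}$, which is similar to $BF$. In units of the fundamental frequency $(\ell c)^{-1/2}$, the circuit oscillates at frequency $1$ and at the frequencies
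\[
\omega_j(f)=\sqrt{1+\lambda_j(f)},\qquad j=1,\dots,n.
\]
If the $\omega_j(f)$ are distinct even integers, all the stored energy reaches the load \cite[Theorem~1]{GHJZ}. This leads to the following problem.

\begin{problem}\label{prob}
Given even integers $2\le\alpha_1<\dots<\alpha_n$, decide whether there is a real diagonal matrix $F$ such that
\begin{equation}\label{eq:assign}
\sigma(BF)=\{\alpha_1^2-1,\dots,\alpha_n^2-1\}.
\end{equation}
\end{problem}

Every real solution is positive \cite[Lemma~1]{GHJZ}, and we call it a design. Problem~\ref{prob} asks whether Assumption~2 of \cite{GHJZ} holds for the given harmonics.

\subsection{Hardness of the structured eigenvalue assignment}

Our main result follows. Its proof occupies Section~\ref{sec:proofs}.

\begin{theorem}\label{th:hard}
There is an absolute constant $C$ such that, given even integers $2\le\alpha_1<\dots<\alpha_n\le n^C$, it is NP-hard to distinguish between the following cases:
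\begin{itemize}
\item[(a)] there is $f>0$ with $\omega_j(f)=\alpha_j$ for all $j$;
\item[(b)] for every $f>0$ there is $j$ with $|\omega_j(f)-\alpha_j|>1$.
\end{itemize}
Under ETH, no algorithm distinguishes between them in time $2^{o(n)}$.
\end{theorem}

In particular, Problem~\ref{prob} is NP-hard even when the harmonics are written in unary. The gap between (a) and (b) shows that the difficulty is not caused by high precision arithmetic.

\begin{remark}
The proof uses $n=4r+2$ and a spectrum made of $r$ very small eigenvalues and three tight clusters. Such a spectrum forces every fourth parasitic capacitor to be very large, which cuts the ladder into cells of three stages. Each cell must take one eigenvalue from each cluster. The clusters sit on the boundary of the set of spectra that a cell can realize, so each cell imposes a nearly linear inequality on its eigenvalues. Distributing the eigenvalues among the cells is then a numerical matching problem.
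\end{remark}

\section{Limits of the symbolic solution}
\label{sec:symbolic}

As in \cite{GHJZ}, put $k_i=1/f_i$, $K=\diag(k)$ and $\nu_j=1/(\alpha_j^2-1)$. Then \eqref{eq:assign} says that $GK$ has eigenvalues $\nu_1,\dots,\nu_n$, that is,
\begin{equation}\label{eq:system}
q_i(k):=\sum_{|P|=i}\det G_P\prod_{x\in P}k_x-e_i(\nu)=0,\qquad i=1,\dots,n,
\end{equation}
where $e_i$ is the $i$-th elementary symmetric polynomial. If $k\in\mathbb{C}^n$ has exactly $i\ge1$ nonzero entries, the sum in $q_i$ has exactly one nonzero term. So the leading forms have no common zero except $0$, and by B\'ezout's theorem \eqref{eq:system} has exactly $n!$ complex solutions, counted with multiplicity. This is a case of Friedland's theorem \cite{Fri77}, and it shows that the finiteness assumption of \cite{GHJZ} always holds.

For polynomially bounded harmonics, general algorithms of real algebraic geometry \cite[Chapter~13]{BPR06} decide real solvability of \eqref{eq:system} in time $2^{O(n\log n)}$. By Theorem~\ref{th:hard}, under ETH the structure of $B$ can save at most the logarithmic factor in this exponent. Two further consequences apply to any method.

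\begin{proposition}
Consider harmonics with $\alpha_n\le n^C$.
\begin{itemize}
\item[(i)] Unless ${\rm P}={\rm NP}$, no polynomial time algorithm returns, whenever a design exists, a rational $f>0$ with $|\omega_j(f)-\alpha_j|\le1$ for all $j$.
\item[(ii)] Unless ${\rm NP}={\rm coNP}$, there is no system of certificates, of polynomial size and verifiable in polynomial time, that proves infeasibility for all infeasible lists of harmonics.
\end{itemize}
\end{proposition}

\begin{proof}
For (i), run the algorithm up to its time bound and test its output with Sturm sequences. The test succeeds in case (a) and fails in case (b). In (ii), the certificates would place an NP-hard problem in coNP.
\end{proof}

\section{Limits of the numerical solution}
\label{sec:numerical}

\subsection{Problem formulation}

Let $q^*$ be the minimum of a linear function $q_0$ over the real solutions of \eqref{eq:system}. For $d\ge\lceil n/2\rceil$, the LMI relaxation of order $d$ is
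\begin{equation}\label{eq:lmi}
\begin{array}{rll}
q_d^*=\inf&\cL(q_0)\\
\text{s.t.}&\cL(1)=1,\\
&\cL(p^2)\ge0&\text{if }\deg p\le d,\\
&\cL(pq_i)=0&\text{if }\deg p\le2d-i,\quad i=1,\dots,n,
\end{array}
\end{equation}
where $\cL$ ranges over the linear functionals on real polynomials of degree at most $2d$. Put
\[
D=\sum_{i=1}^n(\deg q_i-1)=\frac{n(n-1)}2 .
\]
The theorem of Hua and Qu \cite{HQ} applies to $n$ equations whose leading forms have no nontrivial common complex zero. If the complex solutions are simple and one of them is real, it writes $q_0-q^*$ as a sum of squares plus $\sum_ih_iq_i$, with all terms of degree at most $2D$. Hence $q_D^*=q^*$ in that case. We show that this order cannot be lowered.

\begin{theorem}\label{th:lmi}
Let $n\ge3$ and $q_0(k)=\beta k_{n-1}+2k_n$. There are even integers $2\le\alpha_1<\dots<\alpha_n$ for which \eqref{eq:system} has $n!$ distinct real solutions and $q_d^*<q^*$ for every $d<D$. For these harmonics, the least exact order of \eqref{eq:lmi} is $n(n-1)/2$.
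\end{theorem}

At order $\lceil n/2\rceil$ the moment matrix has $2^{O(n)}$ rows. At order $D$ it has at least $n!$ rows, one for each monomial $\prod_i k_i^{a_i}$ with $a_i<i$. So in the worst case it has at least as many rows as there are complex solutions.

\begin{remark}\label{rem:scope}
In \cite{GHJZ} the equations are imposed for $\deg p\le2(d-\lceil i/2\rceil)$. That relaxation is no stronger than \eqref{eq:lmi} at the same order, and at order $d+1$ it is at least as strong as \eqref{eq:lmi} at order $d$. Its least exact order in Theorem~\ref{th:lmi} is therefore $D$ or $D+1$. The experiments of \cite{GHJZ} also use a quadratic objective, and inequalities forcing the sequence $k_i$ to be convex. Theorem~\ref{th:lmi} does not cover that variant, and it gives no bound on the size of the harmonics.
\end{remark}

\subsection{An obstruction to exactness}

The next lemma turns a linear relation among point evaluations into a feasible point of \eqref{eq:lmi}. This use of Cayley--Bacharach relations goes back to Hilbert, and we follow its form in \cite{Ble12}. Let $J(k)$ be the Jacobian determinant of $(q_1,\dots,q_n)$. It is homogeneous and does not depend on $\nu$.

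\begin{lemma}\label{lem:obstruction}
Suppose that the solution set $Z$ of \eqref{eq:system} consists of $n!$ distinct real points, and that some $z_0\in Z$ satisfies
\begin{equation}\label{eq:dominant}
\frac{\sqrt{q_0(z_0)-q^*}}{|J(z_0)|}>\sum_{z\in Z\setminus\{z_0\}}\frac{\sqrt{q_0(z)-q^*}}{|J(z)|}.
\end{equation}
Then $q_d^*<q^*$ for all $d<D$.
\end{lemma}

\begin{proof}
Put $u_z=1/|J(z)|$ and $s_z=\sqrt{q_0(z)-q^*+\delta}$. Take $\delta>0$ so small that $u_{z_0}s_{z_0}>S:=\sum_{z\ne z_0}u_zs_z$, and define
\[
\cL(p)=\sum_{z\ne z_0}\frac{u_z}{s_z}\,p(z)-\frac{u_{z_0}^2}{S}\,p(z_0).
\]
This functional vanishes on all multiples of the $q_i$. The Euler--Jacobi formula \cite[Chapter~5]{GH78} states that $\sum_{z\in Z}p(z)/J(z)=0$ whenever $\deg p<D$. For such $p$, the Cauchy--Schwarz inequality gives
\[
u_{z_0}^2p(z_0)^2\le\Big(\sum_{z\ne z_0}u_z|p(z)|\Big)^2\le S\sum_{z\ne z_0}\frac{u_z}{s_z}p(z)^2 .
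\]
Thus $\cL(p^2)\ge0$. In particular $\cL(1)\ge0$, and
\[
\cL(q_0-q^*)\le\cL(q_0-q^*+\delta)=S-u_{z_0}^2s_{z_0}^2/S<0 .
\]
Adding to $\cL$ the evaluation at a minimizer and normalizing, we obtain a feasible point of \eqref{eq:lmi} with value below $q^*$.
\end{proof}

We will obtain \eqref{eq:dominant} by letting the minimizer almost merge with a second solution, while all the other solutions stay real and separated. The next lemma serves to ensure that only one pair merges.

\begin{lemma}\label{lem:partial}
Let $m=n-2\ge1$. There are $\nu_1>\dots>\nu_m>0$ and a set $\mathcal Z$ of $n!/2$ nonnegative vectors with the following properties.
\begin{itemize}
\item[(i)] Each $z\in\mathcal Z$ has a support $P$ of size $m$. The nonzero eigenvalues of $G\diag(z)$ are $\nu_1,\dots,\nu_m$, and their Jacobian matrix with respect to $(k_x)_{x\in P}$ is invertible at $z$.
\item[(ii)] Among the $z\in\mathcal Z$ with support $\{1,\dots,m\}$, the entry $z_m$ is maximal for exactly one vector $z^*$.
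\end{itemize}
\end{lemma}

\begin{proof}
By induction on $j\le m$, we choose $\nu_1>\dots>\nu_j>0$ and distinct vectors indexed by the sequences $(x_1,\dots,x_j)$ of distinct indices. Each vector has support $\{x_1,\dots,x_j\}$ and satisfies (i) with $j$ in place of $m$. For $j\ge1$ we also require that, among the sequences with entries in $\{1,\dots,m\}$, the entry $z_m$ is strictly largest for $(m,1,\dots,j-1)$. For $j=0$ take $z=0$.

Let $z$ have support $P$ of size $j<m$, and let $x\notin P$. At $k=z$ the matrix $(GK)_{P\cup\{x\}}$ has the simple eigenvalues $\nu_1,\dots,\nu_j,0$. By taking determinants, the differential of the last one is $\gamma(x)\,dk_x$, where
\[
\gamma(x)=\det G_{P\cup\{x\}}/\det G_P=\big((B_{P^c})^{-1}\big)_{xx}>0 .
\]
The Jacobian matrix of these $j+1$ eigenvalues is thus block triangular and invertible. For small $\nu_{j+1}>0$, the inverse function theorem gives a nonnegative vector near $z$, with support $P\cup\{x\}$, that satisfies (i). The new vectors are distinct because they have different limits as $\nu_{j+1}\to0$ or different supports.

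For sequences of length one, $z_m>0$ only if $x_1=m$. Now let $j\ge1$. By continuity, we only need to compare the extensions of $(m,1,\dots,a)$, where $a=j-1$, by an index $x$ with $a<x<m$. In this case $\gamma(x)=(x-a)(m-x)/(m-a)$.

Let $\diag(z)u_i=\nu_iBu_i$ with $u_i^TBu_i=1$, so that $\partial\nu_i/\partial k_y=u_i(y)^2$ for all $y$. By (i), some combination $w$ of $u_1^2,\dots,u_j^2$ equals $1$ at $m$ and $0$ at $1,\dots,a$. Keeping $\nu_1,\dots,\nu_j$ fixed therefore gives
\[
dk_m=-w(x)\,dk_x=-\frac{w(x)}{\gamma(x)}\,d\nu_{j+1}.
\]
With the convention $u_i(0)=0$, each $u_i$ is affine on $[a,m]$. Hence $w$ is quadratic there, with $w(a)=0$ and $w(m)=1$, and
\[
\frac{w(x)}{\gamma(x)}=\frac1{m-x}+\text{constant}.
\]
This is strictly smallest at $x=a+1=j$, which completes the induction for small $\nu_{j+1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lmi}}

Fix the data of Lemma~\ref{lem:partial}. Constants in this proof may depend on them. We complete the spectrum with $\eps\mu_1$ and $\eps\mu_2$, where $\mu_1,\mu_2$ are the roots of $\mu^2-\mu+\tau$ and $\eps>0$ is small.

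\emph{Solution curves.} Let $z\in\mathcal Z$ have support $P$, with complement $R=\{x,y\}$, $x<y$. Put $k_x=\eps s$ and $k_y=\eps t$. Keeping the eigenvalues $\nu_1,\dots,\nu_m$ determines the other entries of $k$, near those of $z$, as analytic functions of $(k_x,k_y)$. Taking a Schur complement in $\eps\mu B-K$, the two remaining eigenvalues $\eps\mu$ are given by
\begin{equation}\label{eq:schur}
\det\Big(\mu B_R-\diag(s,t)+\eps\mu^2B_{RP}(K_P-\eps\mu B_P)^{-1}B_{PR}\Big)=0 ,
\end{equation}
where $B_{RP}$ and $B_{PR}$ are the off-diagonal blocks of $B$. The sum and the product of these two roots $\mu$ are analytic in $(s,t,\eps)$. Put $b=\det B_R$. At $\eps=0$, the sum equals $1$ and the product equals $\tau$ exactly when
\[
B_{yy}s+B_{xx}t=b,\qquad st=b\tau .
\]
So for small $\eps$ and $t\in[0,b/B_{xx}]$ we can solve for $s$ and for $\tau=\tau_z(t,\eps)$, analytically in $(t,\eps)$.

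The function $\tau_z(\cdot,0)$ is a concave parabola vanishing at the two endpoints. Its maximum $b/(4B_{xx}B_{yy})$ equals $1/4$ if $y>x+1$, equals $3/16$ if $y=x+1<n$, and equals
\[
\tau_0=\frac{2\beta-1}{8\beta}\in\Big(\frac18,\frac3{16}\Big)\qquad\text{if }R=\{n-1,n\}.
\]
For small $\eps$, the function $\tau_z(\cdot,\eps)$ still has a negative second derivative. Call its maximum $\bar\tau_z$. It takes every value in $(1/10,\bar\tau_z)$ twice.

\emph{The first pair to merge.} Let $R=\{n-1,n\}$, so that $b=2\beta-1$, and put $e=\eps/z_m$. Then \eqref{eq:schur} reads
\[
(2\mu+e\mu^2-s)(\beta\mu-t)-\mu^2=O(\eps^2).
\]
Reducing modulo $\mu^2-\mu+\tau$, whose roots stay apart, we get
\begin{align}
\beta s+2t&=b+e\big(\beta(1-\tau)-t\big)+O(\eps^2),\label{eq:sum}\\
st&=\tau\big(b+e(\beta-t)\big)+O(\eps^2).\label{eq:prod}
\end{align}
The error terms are analytic in $(t,\eps)$, so their derivatives in $t$ are also $O(\eps^2)$.

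At $\eps=0$ the maximum of $\tau$ is attained at $t=b/4$, where $\beta s=b/2$ and $\beta\tau=b/8$. At this point \eqref{eq:sum} and \eqref{eq:prod} give
\[
\frac{\partial\log\tau}{\partial e}=\frac{\beta-3b/8}{b/2}-\frac{\beta-b/4}{b}=\frac1{2b}.
\]
Hence
\[
\bar\tau_z=\tau_0+\frac{\eps}{16\beta z_m}+O(\eps^2).
\]
By Lemma~\ref{lem:partial}(ii), for small $\eps$ the number $\tau^*=\bar\tau_{z^*}$ is strictly below every other $\bar\tau_z$, $z\in\mathcal Z$.

At $\tau=\tau^*$, the vectors $z\ne z^*$ therefore give $n!-2$ distinct real solutions, and $z^*$ gives one more solution $k^*$. The characteristic polynomial is stationary at $k^*$ along the curve of $z^*$, so $J(k^*)=0$. Since the total multiplicity is $n!$, there are no further solutions and the other $n!-2$ are simple.

\emph{The objective.} As $\eps\to0$, the function $q_0$ stays bounded away from zero on the solutions with $R\ne\{n-1,n\}$. On the remaining solutions at $\tau=\tau^*$ we have $t\to b/4$, so \eqref{eq:sum} gives
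\[
q_0(k)=\eps b+\eps^2\,\frac{2\beta+3}{8z_m}+o(\eps^2).
\]
Thus $k^*$ is the unique minimizer. Moreover $\partial\tau/\partial t=0$ at $k^*$, so \eqref{eq:sum} gives $dq_0/dt=-\eps^2/z_m^*+O(\eps^3)\ne0$ there. We now fix $\eps$ small enough for all these properties.

\emph{Conclusion.} Take $\tau=\tau^*-h^2$ with $h\downarrow0$. The point $k^*$ splits into two real solutions $k^\pm$, on opposite sides of $k^*$ along its curve and at distance of order $h$. We label them so that $k^-$ is the minimizer. Then $q_0(k^+)-q^*$ is of order $h$, while $0<|J(k^+)|=O(h)$. For $z_0=k^+$, the left side of \eqref{eq:dominant} tends to infinity. On the right side, the term of $k^-$ vanishes and the other terms stay bounded. So the hypotheses of Lemma~\ref{lem:obstruction} hold for some $\nu_1>\dots>\nu_n>0$.

These hypotheses are open in $\nu$ and invariant under positive scaling of $\nu$. Let $\alpha_j$ be an even integer nearest to $X/\sqrt{\nu_j}$. Then $X^2/(\alpha_j^2-1)\to\nu_j$ as $X\to\infty$, so Lemma~\ref{lem:obstruction} applies to these harmonics for large $X$. \qed

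\section{Hard instances and proofs}
\label{sec:proofs}

We first describe the spectra of short cells (Section~\ref{sec:cells}) and of the network formed by the large capacitors (Section~\ref{sec:walls}). We then encode a matching problem in a spectrum (Section~\ref{sec:encoding}) and prove Theorem~\ref{th:hard} (Section~\ref{sec:final}). All implied constants in this section are absolute.

\subsection{Spectra of short cells}
\label{sec:cells}

Let $T=\smallmat{2&-1&0\\-1&2&-1\\0&-1&2}$ and $\varphi(\xi)=-9\xi_1+\xi_2+\xi_3$.

\begin{lemma}\label{lem:cell}
There are constants $\eps_0,C_0>0$ such that the following holds for $\|\xi\|\le\eps_0$.
\begin{itemize}
\item[(i)] If $T\diag(x,y,z)$ has eigenvalues $(1,3,6)+\xi$ for some $x,y,z>0$, then $\varphi(\xi)\ge-C_0\|\xi\|^2$.
\item[(ii)] On the set where $\varphi(\xi)\ge C_0\|\xi\|^2$, such $x,y,z$ exist in $[1,4]$ and can be chosen continuously in $\xi$.
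\item[(iii)] If $1/n\le\eps_0$ and $\xi\in\RR^2$, there are $y,z\in[1,4]$, continuous in $\xi$, such that $\smallmat{2&-1\\-1&\beta}\diag(y,z)$ has eigenvalues $(1,6)+\xi$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $e_1,e_2,e_3$ be the elementary symmetric functions of $(1,3,6)+\xi$. The assignment equations are
\[
e_1=2(x+y+z),\qquad e_2=3y(x+z)+4xz,\qquad e_3=4xyz .
\]
They are equivalent to
\[
x+z=\frac{e_1}2-y,\qquad 4xz=\frac{e_3}y,\qquad 3y^3-\frac32e_1y^2+e_2y-e_3=0 .
\]
At $\xi=0$ we have $(e_1,e_2,e_3)=(10,27,18)$, and the cubic is $3(y-2)(y^2-3y+3)$. So for small $\xi$ it has a unique real root $y(\xi)$, which is analytic. The numbers $x,z$ are then close to $3/2$, and they are real exactly when
\[
\Delta(\xi):=(e_1/2-y)^2-e_3/y\ge0 .
\]
At $\xi=0$ we have $\Delta=0$ and
\[
3\,dy=6\,de_1-2\,de_2+de_3=6\,d\xi_1-2\,d\xi_2+d\xi_3,
\]
\[
d\Delta=3\,de_1-\tfrac12de_3-\tfrac32dy=-9\,d\xi_1+d\xi_2+d\xi_3 .
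\]
Thus $\Delta=\varphi(\xi)+O(\|\xi\|^2)$. This proves (i), and (ii) follows with $x,z=(e_1/2-y\pm\sqrt\Delta)/2$.

In (iii), the trace is $2y+\beta z$ and the determinant is $(2\beta-1)yz$. For $\beta=1$ and $\xi=0$, the point $(y,z)=(2,3)$ is a solution with Jacobian determinant $1$, so the implicit function theorem applies.
\end{proof}

\subsection{Tuning the large capacitors}
\label{sec:walls}

From now on $n=4r+2$, $N=2r+1$ and $W=\{4,8,\dots,4r\}$. For a positive $g\in\RR^r$, let $\nu(g)$ be the decreasing list of eigenvalues of $G_W\diag(g)$. Put $\nu^\circ=\nu(\mathbf 1)$.

\begin{lemma}\label{lem:walls}
The entries of $\nu^\circ$ lie in $[1,n^2]$ and are at least $N^{-2}$ apart. There is an absolute integer $C_1\ge4$ such that $\nu(\cdot)$ has a continuous right inverse, with values in $[1/2,2]^r$, on the cube of radius $N^{-C_1}$ around $\nu^\circ$.
\end{lemma}

\begin{proof}
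By \eqref{eq:G}, $4G_W^{-1}$ is the $r\times r$ second difference matrix with its last diagonal entry replaced by $1+1/(r+1)$. The vector $(\sin t\theta)_{t=1}^r$ is an eigenvector of this matrix, with eigenvalue $4\sin^2(\theta/2)$, if $(r+1)\sin((r+1)\theta)=r\sin(r\theta)$. For $\theta=\pi(2j-1+\epsilon)/N$ with $1\le j\le r$, this condition reads
\[
N\tan(\theta/2)\tan(\pi\epsilon/2)=1 .
\]
The left side vanishes at $\epsilon=0$. At $\epsilon=1/3$ it is at least $(2\pi/3)\tan(\pi/6)>1$. So for each $j$ there is a root $\theta_j$ with $0<\epsilon<1/3$, and $\nu_j^\circ=\sin^{-2}(\theta_j/2)$. The angles $\theta_j$ are at least $\pi/N$ away from each other and from $0$ and $\pi$. The first assertion follows.

The derivative $\Lambda$ of $\nu$ at $\mathbf1$ is given by
\[
(\Lambda h)_j=\frac{\nu_j^\circ\,H(2\theta_j)}{2\sum_t\sin^2(t\theta_j)},\qquad
H(\phi)=\sum_{t=1}^rh_t(1-\cos t\phi).
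\]
Suppose $\|\Lambda h\|\le1$. Then $|H|\le N$ at the $N$ nodes $0,\pm2\theta_1,\dots,\pm2\theta_r$. The integers $0,\pm1,\pm3,\dots,\pm(2r-1)$ represent all residues modulo $N$. So the nodes can be written as $2\pi(a+\epsilon_a)/N$ with $a\in\ZZ/N\ZZ$ and $|\epsilon_a|\le1/3$.

We need a crude interpolation bound on this perturbed grid (see \cite{AT17} for finer ones). Let $\chi(t)=2|\sin(\pi t/N)|$. Then $\prod_{d=1}^{N-1}\chi(d)=N$, and each factor is at least $4/N$. By concavity of $\chi$ on $[0,N]$,
\[
\Big|\frac{\chi(d+\epsilon)}{\chi(d)}-1\Big|\le\frac{2}{3\min(d,N-d)}
\qquad(1\le d\le N-1,\ |\epsilon|\le2/3).
\]
Hence any product of such ratios over distinct $d$ lies between $N^{-O(1)}$ and $N^{O(1)}$. Now $e^{{\rm i}r\phi}H(\phi)$ is a polynomial of degree less than $N$ in $e^{{\rm i}\phi}$. At $\phi=2\pi l/N$, $l\in\ZZ$, the Lagrange polynomial of node $a$ has modulus
\[
\prod_{b\ne a}\frac{\chi(l-b-\epsilon_b)}{\chi(a+\epsilon_a-b-\epsilon_b)}\le N^{O(1)},
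\]
where a numerator with $b\equiv l$ is bounded by $2$. So $|H|\le N^{O(1)}$ on the unperturbed grid, and the discrete Fourier transform gives $\|h\|\le N^{O(1)}$.

The matrix $\diag(g)^{1/2}G_W\diag(g)^{1/2}$ is symmetric, and its eigenvalues stay $N^{-2}/2$ apart on a cube of radius $N^{-O(1)}$ around $\mathbf1$. By the second order perturbation formula, the second derivative of $\nu$ is at most $N^{O(1)}$ there. So there is $R=N^{O(1)}$, $R\ge2$, that bounds both $\Lambda^{-1}$ and this second derivative on the cube of radius $1/R$. For $\|v-\nu^\circ\|\le1/(4R^3)$, the map $g\mapsto g-\Lambda^{-1}(\nu(g)-v)$ sends the cube of radius $1/(2R^2)$ around $\mathbf1$ into itself and contracts by $1/2$. Its fixed point is the required right inverse.
\end{proof}

\subsection{Encoding a matching problem}
\label{sec:encoding}

An instance of \emph{numerical matching} consists of three lists $a,a',a''\in\ZZ^r$ whose entries have total sum zero. A \emph{matching} is a partition of the $3r$ entries into $r$ triples of sum zero, each with one entry from each list.

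Let $A$ be an integer bounding the absolute values of the entries. We may assume that $r$ exceeds an absolute constant, so that $1/n\le\min(\eps_0,1/5)$. With a large absolute integer $Q_0$, put
\[
Q=Q_0(n+A),\qquad\delta=Q^{-3},\qquad\gamma=Q^{-C_1},\qquad\eta=\gamma^2Q^{-6}.
\]
Note that $\gamma\le Q^{-4}$ and $n^2\sqrt\eta\le\gamma/Q$. Add two dummy entries $a_0=a_0''=-2A-1$, and define $3r+2$ \emph{upper targets}:
\begin{equation}\label{eq:targets}
\begin{array}{ll}
1-\frac\delta9\big(a_i+\frac i{2n}\big),&0\le i\le r,\\[3pt]
3+\delta\big(a_i'+\frac i{2n}\big),&1\le i\le r,\\[3pt]
6+\delta\big(a_i''+\frac i{2n}\big),&0\le i\le r.
\end{array}
\end{equation}
They are at least $\delta/(18n)>2\gamma$ apart. Any number within $2\gamma$ of a target is within $Q^{-2}$ of the centre $1$, $3$ or $6$ of its row. If $(1,3,6)+\xi$ consists of the targets with indices $i,j,l$, then
\begin{equation}\label{eq:phi}
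\varphi(\xi)=\delta\Big(a_i+a_j'+a_l''+\frac{i+j+l}{2n}\Big),\qquad
0\le\frac{i+j+l}{2n}<\frac38 .
\end{equation}

Let $p^*\in\RR^n$ consist of $\nu^\circ$ followed by the upper targets in increasing order. For $f>0$ put
\[
\Psi(f)=\Big(\frac\eta{\lambda_1(f)},\dots,\frac\eta{\lambda_r(f)},\ \lambda_{r+1}(f),\dots,\lambda_n(f)\Big).
\]

\begin{lemma}\label{lem:yes}
If a matching exists, then every $p$ with $\|p-p^*\|\le\gamma/2$ equals $\Psi(f)$ for some $f>0$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the closed cube of radius $\gamma$ around $p^*$. For $v\in\mathcal C$ we have $v_1>\dots>v_r>0$ and $0<v_{r+1}<\dots<v_n$. We define $f(v)$ continuously on $\mathcal C$ as follows.
\begin{itemize}
\item Put $f_{4t}=\eta/g_t$ for $t=1,\dots,r$, where $g$ is given by Lemma~\ref{lem:walls} with $\nu(g)=(v_1,\dots,v_r)$.
\item Let $(1,3,6)+\xi$ be the three coordinates of $v$ that belong to the $t$-th triple of the matching. By \eqref{eq:phi},
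\[
\varphi(\xi)\ge\delta/n-11\gamma\ge(Q_0-11)Q^{-4}\ge C_0\|\xi\|^2 .
\]
Take $(f_{4t-3},f_{4t-2},f_{4t-1})$ from Lemma~\ref{lem:cell}(ii).
\item Take $(f_{n-1},f_n)$ from Lemma~\ref{lem:cell}(iii), applied to the two dummy coordinates of $v$.
\end{itemize}

Setting the entries $f_i$, $i\in W$, to zero changes $M(f)$ by $O(\sqrt\eta)$. The resulting block diagonal matrix has eigenvalues $v_{r+1},\dots,v_n$ and $r$ zeros.

Next, $\eta M(f)^{-1}=E^{1/2}GE^{1/2}$ with $E=\eta F^{-1}$. The diagonal entries of $E$ are the $g_t$ on $W$, and they are at most $\eta$ elsewhere. Setting the latter to zero changes the matrix by $O(n^2\sqrt\eta)$. The resulting matrix has eigenvalues $v_1,\dots,v_r$ and $n-r$ zeros.

By Weyl's inequality, $\|\Psi(f(v))-v\|=O(\gamma/Q)$, which is at most $\gamma/2$. So the continuous map $v\mapsto p+v-\Psi(f(v))$ sends $\mathcal C$ into itself. Brouwer's theorem, the classical tool for such existence results (see \cite{Had69}), gives a fixed point, where $\Psi(f(v))=p$.
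\end{proof}

\begin{lemma}\label{lem:no}
If $\|\Psi(f)-p^*\|\le\gamma$ for some $f>0$, then a matching exists.
\end{lemma}

\begin{proof}
We have $\lambda_r(f)\le2\eta$, $\lambda_{r+1}(f)\ge4/5$ and $\lambda_n(f)\le7$. Since $n^{-2}F\preceq M(f)\preceq4F$, exactly $r$ entries of $f$ are at most $2n^2\eta$, and the others are at least $1/5$. Also $f_i\le M(f)_{ii}\le7$ for all $i$.

Set the $r$ small entries to zero. This changes $M(f)$ by $O(n\sqrt\eta)$, which is at most $\gamma$. The $r$ zero rows separate $r+1$ positive definite tridiagonal blocks, some possibly empty, of total size $3r+2$. Their off-diagonal entries have modulus at least $1/5$. By Weyl's inequality, their eigenvalues correspond bijectively to the upper targets, with errors at most $2\gamma$.

\emph{No block has two eigenvalues near the same centre.} Let $H$ be a nonempty block, and let $S\subseteq\{1,3,6\}$ be the set of centres near its eigenvalues. The matrix $\prod_{s\in S}(H-sI)$ has norm at most $36Q^{-2}$. If $H$ had more than $|S|$ rows, the $(1,|S|+1)$ entry of this matrix would be a product of $|S|$ off-diagonal entries of $H$. Its modulus would be at least $5^{-3}$, a contradiction. In particular every block has size at most $3$.

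\emph{The last block has size at most $2$.} Otherwise it has diagonal $(2x,2y,\beta z)$, trace $10+O(Q^{-2})$ and determinant $(3\beta-2)xyz=18+O(Q^{-2})$. Since $\beta\le6/5$, the product $4\beta xyz$ of its diagonal entries is at least three times its determinant. The inequality of arithmetic and geometric means then gives $(10/3)^3\ge54-O(Q^{-2})$, which is false.

As the total size is $3r+2$, each of the first $r$ blocks has size exactly $3$. Such a block is similar to some $T\diag(x,y,z)$ and takes one target from each row of \eqref{eq:targets}, say with indices $i,j,l$. Lemma~\ref{lem:cell}(i) and \eqref{eq:phi} give
\[
\delta\big(a_i+a_j'+a_l''+\tfrac38\big)+22\gamma\ge-C_0Q^{-4}.
\]
So the integer $a_i+a_j'+a_l''$ exceeds $-1$ and is nonnegative. A triple containing a dummy entry has negative sum. Hence these $r$ triples partition the original entries. Their sums are nonnegative and add up to zero, so they form a matching.
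\end{proof}

\subsection{Proof of Theorem~\ref{th:hard}}
\label{sec:final}

\emph{Rounding to even harmonics.} Put $\lambda_j^*=\eta/p_j^*$ for $j\le r$ and $\lambda_j^*=p_j^*$ for $j>r$. Let $X=Q^7\gamma^{-2}$, and let $\alpha_j$ be an even integer within distance $2$ of $X\sqrt{\lambda_j^*}$. These integers are at most $(r+A)^{O(1)}$. They can be computed in polynomial time, by approximating the eigenvalues of the rational matrix $G_W$.

Since $\lambda_j^*\ge\eta/n^2$, any $\omega$ with $|\omega-\alpha_j|\le1$ satisfies
\[
\frac{\omega^2-1}{X^2}=\lambda_j^*\Big(1+O\Big(\frac n{X\sqrt\eta}\Big)\Big)=\lambda_j^*\big(1+O(\gamma Q^{-3})\big).
\]
The entries of $p^*$ are at most $n^2$, so such a relative error moves each of them by at most $\gamma/2$. In particular the $\alpha_j$ are positive and strictly increasing.

Recall that $\lambda_j(X^2f)=X^2\lambda_j(f)$. If a matching exists, Lemma~\ref{lem:yes} gives $f$ with $\lambda_j(f)=(\alpha_j^2-1)/X^2$ for all $j$, so $X^2f$ satisfies (a). Conversely, if some $f$ violates (b), then $\|\Psi(f/X^2)-p^*\|\le\gamma$, and Lemma~\ref{lem:no} gives a matching.

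Numerical matching is NP-complete in the strong sense \cite[Problem SP16]{GJ79}, where we subtract the common target sum from one list. So we may take $A\le r^{O(1)}$, and the first assertion follows.

\emph{The exponential bound.} Our reduction has $n=4r+2$. It remains to reduce 3-SAT with $m$ clauses to polynomially many matching instances with $r=O(m)$ and $A\le r^{O(1)}$. Bounds of this kind for packing problems appear in \cite{JLL16}; we give a direct argument.

After a linear increase in size, each variable occurs at most three times \cite{Tov84}. Form an exact cover instance whose elements are the variables, the clauses and the occurrences of literals. For each variable and each truth value, take the set consisting of the variable and the occurrences that this value makes false. For each clause and each nonempty subset of its occurrences, take the set consisting of the clause and this subset. An exact cover exists if and only if the formula is satisfiable. There are $O(m)$ sets, of sizes between $1$ and $4$.

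Number the elements and the sets consecutively from $1$, and write set $e$ as $\{s_{e,1},\dots,s_{e,d_e}\}$. Let $E_d$ be the number of sets of size $d$. Guess the number $y_d$ of them in the cover; there are $O(m^4)$ guesses. Form three lists of vectors in $\ZZ^3$:
\begin{itemize}
\item The first contains $(e,0,i)$ for every $e$ and $0\le i\le d_e$.
\item The second contains, for every element $s$ lying in $h_s$ sets, one \emph{marked} vector $(0,s,-1)$ and $h_s-1$ copies of $(0,s,0)$. For every $d$ it also contains $y_d$ copies of $(0,-d,0)$ and $E_d-y_d$ copies of $(0,-d,-d)$.
\item The third contains, for every $e$, the vector $v_{e,0}=(-e,d_e,0)$ and the vectors $v_{e,i}=(-e,-s_{e,i},1-i)$ for $1\le i\le d_e$.
\end{itemize}
Each list has length $r=\sum_e(d_e+1)=O(m)$.

In a zero-sum triple, $v_{e,0}$ goes with $(e,0,0)$ or with $(e,0,d_e)$. For $i\ge1$, the vector $v_{e,i}$ goes either with $(e,0,i)$ and the marked vector of $s_{e,i}$, or with $(e,0,i-1)$ and an unmarked one. In a matching, therefore, either all of $v_{e,1},\dots,v_{e,d_e}$ use marked vectors or none does. The sets of the first kind form an exact cover. Conversely, an exact cover with the guessed counts yields a matching in this way.

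Finally, replace each vector $(u_1,u_2,u_3)$ by the integer $u_1R^2+u_2R+u_3$, where the integer $R=O(r)$ exceeds three times the modulus of every coordinate. A triple of these integers sums to zero exactly when its vectors do. We discard the guesses for which the total sum is nonzero. An algorithm running in time $2^{o(n)}$ would thus solve 3-SAT in time $2^{o(m)}$, contradicting ETH. Taking $C$ large enough for both reductions completes the proof. \qed

\section{Conclusion and perspectives}
\label{sec:conclusions}

We have shown that the eigenvalue assignment behind Marx generator design is strongly NP-hard, even though its matrix is fixed, tridiagonal and positive definite. Under ETH, symbolic methods can be improved by at most a logarithmic factor in the exponent. Without any complexity assumption, the LMI hierarchy for the design equations can require order $n(n-1)/2$ for a linear objective, the largest possible order when the solutions are simple.

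Both results are worst-case statements over the prescribed harmonics. They do not concern the particular choice $\alpha_j=2j$, nor the task in which the designer is free to select the harmonics. They also leave open the complexity of finding the regular designs of \cite{Buc10,GHJZ}, whose capacitor values form a convex sequence: the designs in Section~\ref{sec:proofs} are far from convex. Another open question is whether Problem~\ref{prob} can be solved in time $2^{O(n)}$ for polynomially bounded harmonics.

\end{document}
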